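# The Price of Global Optimality in Nested Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested distributionally robust optimization (DRO) cleans the data optimistically within a $\phi$-divergence ball and then guards against optimal-transport perturbations. Huang, Lei and Shi (2026) derived a strong dual for this model, but the dual is non-convex and no bound was given on the cost of solving it. We determine that cost for convex Lipschitz losses and every divergence. We show that the infimum in the dual can be restricted, up to a controlled error, to an explicit finite list generated by stochastic subgradient steps of random sign and length. A lower bound for all randomized first-order methods shows that the construction is optimal up to universal constants in the exponent and in the accuracy, and polynomial factors. The divergence enters through one function $g$, which measures how far cleaning can move the mean of a clipped Gaussian. In high dimension, the best error after $N$ passes over the data is of order $g(\log N)$. We also determine the effects of dimension and strong convexity, and show that the transport layer can supply the latter. For $\chi^2$ cleaning, the same algorithm attains the dimension-free minimax excess risk, which is of order $n^{-1/4}$.

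## 1. Introduction

Training data may contain both small displacements and gross errors. Transport-based DRO protects against the former, and optimistic reweighting removes the latter. Huang et al. (2026) compose the two in a min–min–max problem called nested DRO. Their main result, Theorem 3.1 of that paper, replaces both searches over distributions by three scalar multipliers and is offered as a tractable formulation.

That identity does not yet say how to solve the problem. An infimum over reweightings destroys convexity even when every loss is convex in the model parameter. Gradient methods may therefore stop at a poor local solution, while a grid search to accuracy $\delta$ over $p$ parameters needs about $\delta^{-p}$ evaluations. We ask how many evaluations of the dual are really needed, and how the answer depends on the divergence.

### 1.1. Contributions

(i) **A finite dual.** We replace the infimum in the dual by a minimum over an explicit list, whose length can be made independent of the dimension (Theorem 3.1).

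(ii) **The optimal error for every divergence.** With $\sigma\ge0$ the modulus of strong convexity, the best error after $N$ passes is of order
$$\frac{g^2}{g+\sigma}\,N^{-\Theta(1/p)},\qquad g=g(\min\{p,\log N\}),$$
up to a polynomially small remainder (Theorem 3.2). The constants do not depend on the divergence or on either radius. For linear predictors, the transport radius plays the role of $\sigma$ in the upper bound (Corollary 3.3).

(iii) **An optimal certificate.** For the $\chi^2$-divergence, the output of our algorithm has excess risk $O(n^{-1/4})$ in every dimension, and no estimator has a better dimension-free rate (Theorem 4.1).

We assume that the loss is convex in the parameter, which the duality identity does not require. For general Lipschitz losses, global minimization has no dimension-free guarantee even with one data point (Nemirovski & Yudin, 1983).

### 1.2. Related Works

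**Duality in DRO.** Transport duality is known in great generality (Blanchet & Murthy, 2019; Zhang et al., 2022). Pessimistic combinations of transport and reweighting have their own duality and statistical theory (Blanchet et al., 2023; Birrell & Shen, 2026). Pessimistic models preserve convexity, and Levy et al. (2020) give polynomial oracle bounds for several of them.

**Optimistic Formulations.** Jiang & Xie (2024) show that distributionally favorable optimization is NP-hard in general, and identify tractable cases and mixed-integer representations. Aravkin & Davis (2020) and Li et al. (2023) study first-order methods for trimmed and negatively tilted losses, without global guarantees in the non-convex regime. Li et al. (2025) efficiently approximate the DRO solution of an uncontaminated distribution, which is a different target. We know of no published characterization of the global complexity of nested DRO, or of its cleaning layer, in terms of the divergence.

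**Statistical Guarantees.** Lee et al. (2020) and Huang et al. (2026, Theorem 4.4) bound the generalization error of optimistic objectives by Rademacher complexities. For convex Lipschitz losses these need not vanish uniformly in the dimension (Feldman, 2016). Duchi & Namkoong (2021) and Li (2026) determine the cost of estimating the robust risk of a single loss.

**Techniques.** Building a candidate list by guessing updates that approach an unknown optimum is a known idea in agnostic learning of margin halfspaces (Ben-David & Simon, 2000; Diakonikolas et al., 2019; 2020). Sudakov's minoration suggests that a Gaussian quantity should control the length of such a list. Our new ingredients are a comparison inequality valid for all divergence balls (Lemma A.2) and a step distribution matched to it (Lemma B.1). Our oracle lower bound uses the classical hidden-direction method. Section 4 uses the sample-compression argument of Littlestone & Warmuth (1986) and adapts the random-subset losses of Feldman (2016).

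## 2. Preliminaries

Throughout, $C$ and $c_0$ denote positive universal constants, and $B(\theta,r)$ is a closed ball.

### 2.1. Nested DRO and Its Dual

Let $\mathcal Z$ be a Polish space and $c:\mathcal Z^2\to[0,\infty)$ a continuous cost that vanishes exactly on the diagonal. Write $W_c$ for the optimal transport cost. Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$. As in Huang et al., the divergence $D_\phi$ charges singular mass at the rate $\lim_{t\to\infty}\phi(t)/t$. It is jointly convex and does not increase under Markov kernels (data processing).

For $\epsilon,\rho>0$, the nested objective and its value are
$$J(\theta)=\inf_{D_\phi(\mathbb Q\|\mathbb P_0)\le\epsilon}\ \sup_{W_c(\mathbb Q',\mathbb Q)\le\rho}\mathbb E_{\mathbb Q'}f_\theta,\qquad V_\phi=\inf_{\theta\in\Theta}J(\theta).$$

**Assumption 2.1.** The set $\Theta$ is a nonempty closed convex subset, of diameter at most $1$, of a separable Hilbert space of dimension at most $p\in\{2,3,\dots,\infty\}$. The loss $f_\theta(z)\in[0,1]$ is continuous in $z$. In $\theta$ it is $1$-Lipschitz and $\sigma$-strongly convex, where $\sigma\in[0,1]$.

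Here $\sigma=0$ means ordinary convexity, and other bounds reduce to these by rescaling. Define
$$\psi_{\theta,\lambda}(z)=\sup_{z'}\{f_\theta(z')-\lambda c(z',z)\},\qquad \mathcal R_{\mathbb P}(Y)=\inf_{D_\phi(\mathbb Q\|\mathbb P)\le\epsilon}\mathbb E_{\mathbb Q}Y.$$
The surrogate $\psi_{\theta,\lambda}$ takes values in $[0,1]$, is nonincreasing in $\lambda$, and inherits the Lipschitz and convexity properties of $f_\theta$.

For every $\mathbb Q$, the inner supremum in $J$ equals $\inf_{\lambda\ge0}\{\lambda\rho+\mathbb E_{\mathbb Q}\psi_{\theta,\lambda}\}$ (Blanchet & Murthy, 2019, Theorem 1). Exchanging two infima gives
$$J(\theta)=\inf_{\lambda\ge0}H_{\mathbb P_0}(\theta,\lambda),\qquad H_{\mathbb P}(\theta,\lambda)=\lambda\rho+\mathcal R_{\mathbb P}(\psi_{\theta,\lambda}).\tag{1}$$
The dual of Huang et al. is the identity $V_\phi=\inf_{\theta,\lambda}H_{\mathbb P_0}$, with $\mathcal R_{\mathbb P_0}(Y)$ written as the supremum of $\mu-\eta\epsilon-\eta\,\mathbb E_{\mathbb P_0}\phi^*((\mu-Y)/\eta)$ over feasible $(\eta,\mu)$.

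### 2.2. The Gaussian Gain of a Divergence

Let $\zeta$ be standard normal. For real $d>0$, let $\xi_d$ be $\zeta/\sqrt d$ clipped to $[-1,1]$. Call a function $L\ge0$ *admissible* if $\mathbb EL(\zeta)=1$ and $\mathbb E\phi(L(\zeta))\le\epsilon$. The *Gaussian gain* is
$$g(d)=\sup_{L\text{ admissible}}\mathbb E[L(\zeta)\,\xi_d].$$
The function $g(d)$ is nonincreasing and $\sqrt d\,g(d)$ is nondecreasing. We write $\gamma=\sup_d\sqrt d\,g(d)\in[0,\infty]$. These facts and Table 1 are verified in Appendix A.

*Table 1. Gaussian gains up to universal constants, for $0<\epsilon\le1/2$ and $d\ge1$.*

| Cleaning rule | $\phi(t)$ | $g(d)$ |
|---|---|---|
| Kullback–Leibler | $t\log t-t+1$ | $\sqrt{\epsilon/d}$ |
| $\chi^2$ | $(t-1)^2/2$ | $\sqrt{\epsilon/d}$ |
| J-divergence | $(t-1)\log t$ | $\sqrt{\epsilon/d}$ |
| Burg | $t-1-\log t$ | $\epsilon+\sqrt{\epsilon/d}$ |
| Total variation | $\lvert t-1\rvert/2$ | $\epsilon$ |
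| Trimming a fraction $\epsilon$ | $0$ on $[0,\frac1{1-\epsilon}]$, else $\infty$ | $\epsilon\min\{1,\sqrt{\log(1/\epsilon)/d}\}$ |

## 3. Global Solution of Nested DRO

We first fix the computational model. We then give the finite dual, show that it is optimal, and examine the effect of transport.

### 3.1. The Computational Framework

An algorithm knows all problem data except the loss. A *pass* at $(\theta,\lambda)\in\Theta\times[0,\infty)$ returns two functions of $z$: the surrogate $\psi_{\theta,\lambda}(z)$, and a subgradient $v_{\theta,\lambda}(z)$ in $\theta$. The subgradients form a fixed, jointly measurable selection with norm at most $1$.

A pass thus supplies everything needed to evaluate the dual objective at one point. We treat the pointwise maximization defining $\psi$ as a subroutine.

Fix $\phi,\epsilon,\rho,\sigma$ and $p$. Let $\mathcal E(N)$ be the infimum of those $\delta$ for which some randomized algorithm with at most $N$ passes achieves $J(\hat\theta)\le V_\phi+\delta$ with probability at least $2/3$, on every instance satisfying Assumption 2.1.

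### 3.2. A Finite Dual

Algorithm 1 is stochastic subgradient descent on the *uncleaned* distribution, with one change: occasionally the step size is drawn from a centered Gaussian.

---

**Algorithm 1** Randomly Signed Subgradient Search

**Input:** integers $d,k\ge1$, with $k=1$ if $p=\infty$; $\alpha\in(0,1]$; $\beta\in(0,1/2]$; a starting point $\theta_0\in\Theta$.

**Set** $r=\min\{1,144\alpha/\sigma\}$ (so $r=1$ if $\sigma=0$), $R=2r/k$, and $T=\lceil2\alpha^{-2}\rceil+27d$.

**Step$(\mathcal K,h,R')$:** Draw $z\sim\mathbb P_0$. Independently, with odds $16d\alpha h/R'$ to $1$ draw $s\sim\mathcal N(0,R'^2/(4d))$, and otherwise put $s=h$. Replace $\theta$ by the projection of $\theta-s\,v_{\theta,\lambda}(z)$ onto $\mathcal K$.

For each $\lambda\in\{j\alpha R/\rho:1\le j\le\lceil1/(\alpha R)\rceil\}$, perform $\lceil4e^{3d}\log(1/\beta)\rceil$ independent runs of the following two phases.

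1. **Localize.** Start at $\theta_0$. If $r<1$, put $h=\alpha r/(4d)$ and $R_t=2(1-h\sigma/2)^{t/2}$, and apply Step$(\Theta,h,R_t)$ for $t=0,1,\dots$ while $R_t>r$. Call the final point $\bar\theta$.
2. **Search.** Cover $\Theta\cap B(\bar\theta,r)$ by balls of radius $r/k$ centered in $\Theta$, using one ball if $k=1$ and at most $(3k)^p$ otherwise. From each center apply Step$(\mathcal K,\alpha R,R)$ $T$ times, where $\mathcal K$ is the intersection of that ball with $\Theta$.

**Output:** the list $\mathcal L$ of all visited pairs $(\theta,\lambda)$, and a pair $(\hat\theta,\hat\lambda)$ minimizing $H_{\mathbb P_0}$ over $\mathcal L$.

---

The cover exists by the usual volume bound. Put
$$\omega_\sigma(a)=\frac{a^2}{a+\sigma}\quad(a>0),\qquad\omega_\sigma(0)=0.$$

**Theorem 3.1** (Finite Dual Formulation)**.** *Let Assumption 2.1 hold and let $\alpha\ge g(d)$. Then*
$$|\mathcal L|\le C\,e^{4d}\,\alpha^{-5}\,k^{5p}\log(1/\beta),$$
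*where $k^{5p}=1$ if $k=1$. With probability at least $1-\beta$,*
$$V_\phi\le J(\hat\theta)\le\min_{(\theta,\lambda)\in\mathcal L}H_{\mathbb P_0}(\theta,\lambda)\le V_\phi+\frac{14\alpha r}{k}\le V_\phi+\frac{C\,\omega_\sigma(\alpha)}{k}.$$

The proof is in Appendix B. With $k=1$, the bound on the list length is independent of the dimension, the data distribution, the cost and $\rho$. The construction of the list uses the divergence only through the condition $\alpha\ge g(d)$.

**Why Random Signs Suffice.** Suppose that some feasible reweighting makes the current point much worse than an optimum $w$. Consider the random variable $\langle v_{\theta,\lambda}(z),\theta-w\rangle$ under $\mathbb P_0$. Either its mean is positive, and ordinary steps approach $w$, or its tails are heavy, and a Gaussian step has a fair chance of making large progress. One exponential potential accounts for both cases.

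### 3.3. Optimality for Every Divergence

**Theorem 3.2** (Optimal Error)**.** *For every $\phi$, all $\epsilon,\rho>0$, $\sigma\in[0,1]$, $2\le p\le\infty$ and $N\ge4$, with $m=\min\{p,\log N\}$,*
$$c_0\,\omega_\sigma(g(m))\,N^{-4/p}\ \le\ \mathcal E(N)\ \le\ C\,\omega_\sigma(g(m))\,N^{-1/(20p)}+CN^{-1/10}.$$

The proof is in Appendix C. When $p\ge\log N$, the factors $N^{-4/p}$ and $N^{-1/(20p)}$ are of constant order. For a fixed ball with $g(1)>0$, the remainder $N^{-1/10}$ is of lower order as $N\to\infty$, because $g(m)\ge g(1)/\sqrt m$.

**Comparing Cleaning Rules.** Up to factors polynomial in $1/\delta$, Table 1 gives the following numbers of passes for accuracy $\delta$.

- For KL, $\chi^2$ and J-divergence cleaning in unbounded dimension, the number is $\exp\Theta\big(\epsilon/(\delta(\delta+\sigma))\big)$.
- For trimming in unbounded dimension, with $\sigma=0$ and $\delta\le c_0\epsilon$, it is $\exp\Theta\big(\epsilon^2\log(1/\epsilon)/\delta^2\big)$.
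- For total variation, with $\sigma=0$ and $\delta\le c_0\epsilon$, it is $(\epsilon/\delta)^{\Theta(p)}$.

In general, every accuracy can be reached at a dimension-free cost if and only if $g(d)\to0$. This fails for total variation and Burg entropy, although their duals have the same form as the others.

### 3.4. Curvature from Transport

For linear predictors, transport acts as a norm penalty (Shafieezadeh-Abadeh et al., 2019). This penalty lowers the exponent even if the loss is not strongly convex.

**Corollary 3.3** (Linear Predictors)**.** *Let $z=(x,y)$ with $x\in\mathbb R^p$, and use the cost $\|x-x'\|+\infty\cdot\mathbf 1\{y\ne y'\}$. Let $\mathbb P_0$ have finite support in $\{\|x\|\le1\}$, and let $\Theta=B(0,1/2)$. Suppose $f_\theta(z)=\ell(\langle\theta,x\rangle,y)$, where each $\ell(\cdot,y)\ge0$ is convex with Lipschitz modulus exactly $1$ and $\ell(0,y)\le1$. If $\gamma<\infty$ and $\rho,\delta\in(0,1]$, then a $\delta$-optimal solution can be found with probability at least $2/3$ using*
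$$C\delta^{-6}\exp\Big(\frac{C\gamma^2}{\delta(\delta+\rho)}\Big)$$
*passes over the data.*

The proof is in Appendix D. The corollary covers hinge, logistic and absolute-deviation losses. For fixed $\rho$, the exponent is of order $1/\delta$ instead of $1/\delta^2$.

## 4. Generalization Certificate

Now suppose that only an empirical distribution $\hat{\mathbb P}_n$ of $n$ independent samples is available. We treat the $\chi^2$-divergence, on which the algorithm of Huang et al. is based.

**Theorem 4.1** (Dimension-Free Minimax Rate)**.** *Let $\phi(t)=(t-1)^2/2$, $0<\epsilon\le1/2$, $\rho>0$ and $\sigma=0$.*

*(i) Under Assumption 2.1, run Algorithm 1 on $\hat{\mathbb P}_n$ with $k=1$, $d=\lceil\sqrt n\rceil$ and $\alpha=n^{-1/4}$. Put $\hat V=H_{\hat{\mathbb P}_n}(\hat\theta,\hat\lambda)$. With probability at least $1-2\beta$,*
$$\max\{J(\hat\theta)-V_\phi,\ |\hat V-V_\phi|\}\le C_\epsilon\Big(n^{-1/4}+\sqrt{\log(1/\beta)/n}\Big),$$
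*where $C_\epsilon$ depends only on $\epsilon$.*

*(ii) For each $n$ there are a loss and a cost, satisfying Assumption 2.1 in dimension $O(\sqrt n)$, with the following property. For every estimator there is a $\mathbb P_0$ under which $J(\hat\theta)-V_\phi\ge\sqrt\epsilon\,n^{-1/4}/500$ with probability at least $0.99$.*

The proof is in Appendix E.

**Interpretation.** The certificate of Huang et al. involves a Rademacher complexity and assumes a uniform lower bound on the variance of the surrogate. Part (i) needs neither. Part (ii) shows that the dimension-free $n^{-1/2}$ rate of stochastic convex optimization is lost once $\chi^2$ cleaning is added.

## 5. Conclusion

The Gaussian gain determines the cost of solving the nested dual globally, for every divergence and across dimensions and curvatures. Our results concern worst-case oracle and sample complexity, and we report no experiments. We have not determined the sharp constant in the exponent of $N^{-\Theta(1/p)}$ or optimized the polynomial factors. We also leave open whether Corollary 3.3 is optimal for explicitly given losses.

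## Impact Statement

This work is theoretical. It shows that the choice of cleaning rule can decide whether global optimality is attainable in high dimension.

## References

Aravkin, A. and Davis, D. Trimmed statistical estimation via variance reduction. *Math. Oper. Res.*, 2020.

Ben-David, S. and Simon, H. U. Efficient learning of linear perceptrons. *NIPS*, 2000.

Birrell, J. and Shen, X. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.

Blanchet, J., Kuhn, D., Li, J., and Taskesen, B. Unifying distributionally robust optimization via optimal transport theory. arXiv:2308.05414, 2023.

Blanchet, J. and Murthy, K. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.

Diakonikolas, I., Kane, D. M., and Manurangsi, P. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335, 2019.

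Diakonikolas, I., Kane, D. M., and Manurangsi, P. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220, 2020.

Duchi, J. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NIPS*, 2016.

Huang, J., Lei, J., and Shi, G. Robust learning via nested distributionally robust optimization. *ICML*, 2026.

Jiang, N. and Xie, W. On tractability, complexity, and mixed-integer convex programming representability of distributionally favorable optimization. arXiv:2401.17899, 2024.

Lee, J., Park, S., and Shin, J. Learning bounds for risk-sensitive learning. arXiv:2006.08138, 2020.

Levy, D., Carmon, Y., Duchi, J., and Sidford, A. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.

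Li, S., Diakonikolas, I., and Diakonikolas, J. Distributionally robust optimization with adversarial data contamination. arXiv:2507.10718, 2025.

Li, T., Beirami, A., Sanjabi, M., and Smith, V. On tilted losses in machine learning: Theory and applications. *JMLR*, 2023.

Li, Y. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Shafieezadeh-Abadeh, S., Kuhn, D., and Mohajerin Esfahani, P. Regularization via mass transportation. *JMLR*, 2019.

Zhang, L., Yang, J., and Gao, R. A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362, 2022.

## A. Properties of the Gaussian Gain

For a bounded odd function $a$, put $\Gamma(a)=\sup_{L\text{ admissible}}\mathbb E[L(\zeta)a(\zeta)]$.

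**Lemma A.1.** *If $a,b$ are bounded and odd, and $0\le a\le b$ on $[0,\infty)$, then $\Gamma(a)\le\Gamma(b)$. Consequently $g(d)$ is nonincreasing and $\sqrt d\,g(d)$ is nondecreasing.*

*Proof.* Swap $L(x)$ and $L(-x)$ wherever $x>0$ and $L(x)<L(-x)$. This preserves admissibility and does not decrease
$$\mathbb E[La]=\mathbb E\big[(L(\zeta)-L(-\zeta))\,a(\zeta)\mathbf 1\{\zeta>0\}\big].$$
After the swap, replacing $a$ by $b$ cannot decrease this expression. Finally, $|\xi_d|$ is nonincreasing in $d$ and $\sqrt d\,|\xi_d|$ is nondecreasing. $\square$

**Lemma A.2** (Gaussian Comparison)**.** *If $D_\phi(\mathbb Q\|\mathbb P)\le\epsilon$ and $X:\mathcal Z\to[-1,1]$ is measurable, then for every $d>0$,*
$$\mathbb E_{\mathbb Q}X\le\mathbb E_{\mathbb P}X+2\sqrt2\,g(d)\,\mathbb E_{\mathbb P}e^{dX^2}.$$

*Proof.* **Step 1: Tails.** For $u\ge0$, a change of variables and Jensen's inequality give
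$$\Pr(|\zeta|>u)=e^{-u^2/2}\,\mathbb Ee^{-u|\zeta|}\ge e^{-u^2/2-u\sqrt{2/\pi}}\ge e^{-u^2-1/\pi}\ge e^{-u^2}/\sqrt2.$$
Put $A=\sqrt2\,\mathbb E_{\mathbb P}e^{dX^2}\ge1$. By Markov's inequality, $\mathbb P(|X|>t)\le A\Pr(|\xi_d|>t)$ for $0\le t<1$.

**Step 2: Coupling.** Let $I$ be an independent Bernoulli variable with mean $1/A$. Under $z\sim\mathbb P$, the variable $I|X(z)|$ is stochastically dominated by $|\xi_d|$. The randomized quantile transform therefore gives a Markov kernel $z\mapsto U\in[0,1]$ such that, under $\mathbb P$, $U$ has the law of $|\xi_d|$ and $U\ge I|X(z)|$ almost surely.

Replacing $U$ by $\max\{U,I|X(z)|\}$ makes this inequality hold for every $z$, without changing the law under $\mathbb P$. Thus $\mathbb E[U\mid z]\ge|X(z)|/A$ everywhere.

**Step 3: Symmetrization.** Let $S(z)\in\{-1,1\}$ be the sign given by a Hahn decomposition of $\mathbb Q-\mathbb P$. Let $P'$ and $Q'$ be the laws of $S(z)U$ under $\mathbb P$ and $\mathbb Q$, and let $\check P'$ be the reflection of $P'$. Then $\nu=(P'+\check P')/2$ is the law of $\xi_d$. By joint convexity and data processing, $\nu'=(Q'+\check P')/2$ satisfies $D_\phi(\nu'\|\nu)\le\epsilon$. The mean of $\nu'$ is
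$$\frac12\int\mathbb E[U\mid z]\,d|\mathbb Q-\mathbb P|(z)\ \ge\ \frac{\mathbb E_{\mathbb Q}X-\mathbb E_{\mathbb P}X}{2A}.$$

It remains to show that this mean is at most $g(d)$. Map a $\nu$-null set carrying the singular part of $\nu'$ to the point $1$, which is an atom of $\nu$, and fix all other points. This map preserves $\nu$, does not increase the divergence, and does not decrease the mean of $\nu'$. The image of $\nu'$ has a density with respect to $\nu$, and that density, evaluated at $\xi_d$, is admissible. $\square$

**Verification of Table 1.** We start with the upper bounds.

- For $\chi^2$, Cauchy–Schwarz gives $g(d)\le\sqrt{2\epsilon/d}$.
- For KL, the same bound follows from the Donsker–Varadhan inequality and $\mathbb Ee^{t\xi_d}\le e^{t^2/(2d)}$. It extends to the J-divergence, which dominates KL.
- For Burg, $\phi(t)\ge(\sqrt t-1)^2$. Writing $L-1=2(\sqrt L-1)+(\sqrt L-1)^2$ gives $g(d)\le2\sqrt{\epsilon/d}+\epsilon$.
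- For total variation, $g(d)\le2\epsilon$.

The first four divergences satisfy $\phi(t)\le2(t-1)^2$ for $|t-1|\le1/2$. Hence $L=1+\frac12\sqrt\epsilon\operatorname{sign}\zeta$ is admissible, and $g(d)\ge c_0\sqrt{\epsilon/d}$. The law $(1-a)\nu+a\delta_1$ has mean $a$. It is feasible with $a=1-e^{-\epsilon}$ for Burg and with $a=\epsilon$ for total variation.

For trimming, it is optimal to delete the lowest fraction $\epsilon$. So $g(d)=(1-\epsilon)^{-1}\mathbb E[\xi_d\mathbf 1\{\zeta>q\}]$, where $\Pr(\zeta>q)=\epsilon$. The stated order follows because the conditional mean and median of $\zeta$ given $\zeta>q$ are both of order $\sqrt{\log(1/\epsilon)}$.

## B. Proof of Theorem 3.1

Fix $\lambda$ and a comparator $w\in\Theta$, and drop $\lambda$ from the notation. Let $\mathbb P$ be the distribution from which the steps sample. Define the continuous function
$$\Delta(\theta)=\sup_{D_\phi(\mathbb Q\|\mathbb P)\le\epsilon}\mathbb E_{\mathbb Q}[\psi_\theta-\psi_w].$$
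Then
$$\mathcal R_{\mathbb P}(\psi_\theta)\le\mathcal R_{\mathbb P}(\psi_w)+\Delta(\theta).\tag{2}$$
The next three lemmas assume $\alpha\ge g(d)$. About $\psi_\theta(z)$ they use only that it is bounded, measurable, and $\sigma$-strongly convex in $\theta$ with subgradients of norm at most $1$.

**Lemma B.1** (One Step)**.** *Suppose $\|\theta-w\|\le R'$, and let $\mathcal K$ be a closed convex set containing $w$. Put $\kappa=2d/R'^2$, and let $\theta^+$ result from* Step$(\mathcal K,h,R')$. *Then*
$$\mathbb Ee^{-\kappa\|\theta^+-w\|^2}\ge e^{-\kappa\|\theta-w\|^2}\,\frac{1+\kappa h\big(2\Delta(\theta)+\sigma\|\theta-w\|^2-h\big)}{1+8\kappa h\alpha R'}.$$

*Proof.* Let $X(z)=\langle v_\theta(z),\theta-w\rangle$, so that $|X|\le R'$. Projection onto $\mathcal K$ does not increase the distance to $w$. Hence, for either sign of $s$,
$$\|\theta^+-w\|^2\le\|\theta-w\|^2-2sX+s^2.$$
For the ordinary step, $e^{\kappa(2hX-h^2)}\ge1+2\kappa hX-\kappa h^2$. The Gaussian step has variance $1/(2\kappa)$, and direct integration gives
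$$\mathbb E_s\,e^{\kappa(2sX-s^2)}=2^{-1/2}e^{dX^2/R'^2}.$$
The odds of the Gaussian step equal $8\kappa h\alpha R'$. Therefore
$$\mathbb Ee^{\kappa(2sX-s^2)}\ge\frac{1-\kappa h^2+2\kappa h\big(\mathbb E_{\mathbb P}X+2\sqrt2\,\alpha R'\,\mathbb E_{\mathbb P}e^{dX^2/R'^2}\big)}{1+8\kappa h\alpha R'}.$$
By Lemma A.2 applied to $X/R'$, the expression in parentheses is at least $\sup_{\mathbb Q}\mathbb E_{\mathbb Q}X$. Strong convexity gives $X\ge\psi_\theta-\psi_w+\frac\sigma2\|\theta-w\|^2$, and the claim follows. $\square$

**Lemma B.2** (Localization)**.** *With probability at least $e^{-d}/2$, the first phase either visits a point with $\Delta\le0$ or ends with $\|\bar\theta-w\|\le r$. It takes at most $Cd\alpha^{-2}\log(2/\alpha)$ steps.*

*Proof.* The case $r=1$ is immediate, so let $r=144\alpha/\sigma<1$. Put $q=(1-h\sigma/2)^{1/2}$. Then $q^2\ge7/8$ and $1-q\ge h\sigma/4$. Let $T_0$ be the first $t$ with $R_t\le r$. Since $h\sigma=36\alpha^2/d$ and $r\ge\alpha$, the bound on $T_0$ follows.

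Put $\kappa_t=2d/R_t^2$ and
$$\Phi_t=\exp\big(-q^2\kappa_t\|\theta_t-w\|^2\big).$$
Note that $q^2\kappa_{t+1}=\kappa_t$ and $\Phi_0\ge e^{-d/2}$. Let $\tau$ be the first $t$ at which $\Delta(\theta_t)\le0$, or $\|\theta_t-w\|>R_t$, or $t=T_0$.

For $t<\tau$, set $x=\kappa_th\sigma\|\theta_t-w\|^2$ and $y=\kappa_th^2$. Then $x\le1/2$, $y\le1/8$ and $2y\le\kappa_th\alpha R_t$. Also $1+x-y\ge(1+x)(1-y)\ge e^{x/2-2y}$. Lemma B.1 now gives
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\ge\Phi_t\,e^{-9\kappa_th\alpha R_t}=\Phi_t\,e^{-18d\alpha h/R_t}.$$
Thus $\Phi_{t\wedge\tau}\exp\big(\sum_{j<t\wedge\tau}18d\alpha h/R_j\big)$ is a submartingale. Moreover,
$$\sum_{j<T_0}\frac{18d\alpha h}{R_j}\le\frac{18d\alpha h}{r(1-q)}\le\frac{72d\alpha}{r\sigma}=\frac d2.$$
It follows that $\mathbb E\Phi_\tau\ge e^{-d}$.

We always have $\Phi_\tau\le1$, and $\Phi_\tau\le e^{-7d/4}$ when $\|\theta_\tau-w\|>R_\tau$. Hence $\|\theta_\tau-w\|\le R_\tau$ with probability at least $e^{-d}-e^{-7d/4}\ge e^{-d}/2$. On this event, either $\Delta(\theta_\tau)\le0$, or $\tau=T_0$ and $\|\bar\theta-w\|\le r$. $\square$

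**Lemma B.3** (Search)**.** *If a set $\mathcal K$ of the second phase contains $w$, then with probability at least $e^{-2d}/2$ the search in $\mathcal K$ visits a point with $\Delta\le5\alpha R$.*

*Proof.* The diameter of $\mathcal K$ is at most $R$, so $\Phi_t=\exp(-2d\|\theta_t-w\|^2/R^2)$ lies in $[e^{-2d},1]$. Let $\tau$ be the first time at which $\Delta(\theta_t)\le5\alpha R$. For $t<\tau$, Lemma B.1 with $h=\alpha R$ gives
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\ge a\Phi_t,\qquad a=\frac{1+18d\alpha^2}{1+16d\alpha^2}.$$
Our choice of $T$ ensures
$$T\log a\ge(2\alpha^{-2}+27d)\,\frac{2d\alpha^2}{1+18d\alpha^2}\ge3d.$$
Since $a^{-(t\wedge\tau)}\Phi_{t\wedge\tau}$ is a submartingale, $e^{-2d}\le\Pr(\tau<T)+e^{-3d}$. The claim follows because $d\ge1$. $\square$

**Completion of the proof.** By Lemmas B.2 and B.3, one run visits a point with $\Delta\le5\alpha R$ with probability at least $e^{-3d}/4$. The runs are independent. By (2), for each fixed $w$ and grid value $\lambda$, with probability at least $1-\beta$,
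$$\min_{\mathcal L}H_{\mathbb P}\le H_{\mathbb P}(w,\lambda)+5\alpha R.\tag{3}$$

Since $H_{\mathbb P_0}(\theta,0)\le1$, identity (1) provides a pair $(w,\lambda')$ with $H_{\mathbb P_0}(w,\lambda')\le\min\{1,V_\phi+\alpha R\}$. In particular $\lambda'\rho\le1$. Round $\lambda'$ up to a grid value $\lambda$. Because $\psi$ is nonincreasing in $\lambda$,
$$H_{\mathbb P_0}(w,\lambda)\le V_\phi+2\alpha R.\tag{4}$$
Together, (1), (3) and (4) give the error $7\alpha R=14\alpha r/k$. Also $\alpha r\le145\,\omega_\sigma(\alpha)$.

Finally, the grid has at most $2k\alpha^{-2}$ points. If the cover has $n_k$ balls, each run visits at most $Cn_kd\alpha^{-2}\log(2/\alpha)$ points. For $k\ge2$ we have $kn_k\le(3k)^{p+1}\le k^{5p}$. Multiplying by the number of runs gives the bound on $|\mathcal L|$. $\square$

## C. Proof of Theorem 3.2

The function $\omega_\sigma$ is nondecreasing, with $\omega_\sigma(a)\le a$ and $\omega_\sigma(ta)\le t^2\omega_\sigma(a)$ for $t\ge1$.

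**Step 1: Upper bound.** Apply Theorem 3.1 with $\beta=1/3$ and
$$d=\lceil m/16\rceil,\qquad k=\lfloor N^{1/(20p)}\rfloor,\qquad\alpha=\max\{g(d),C_1N^{-1/10}\}.$$
We may assume $\alpha\le1$, since otherwise the claim follows from $\mathcal E(N)\le1$. We have $e^{4d}\le e^4N^{1/4}$ and $k^{5p}\le N^{1/4}$. Thus $|\mathcal L|\le N$ for a large universal $C_1$, and one pass per entry suffices. Lemma A.1 gives $g(d)\le4g(m)$, and $k\ge\frac12N^{1/(20p)}$. The upper bound follows.

**Step 2: Cleaning on the sphere.** For the lower bound we may assume $g(m)>0$. Now put $d=\min\{p,\lceil\log N\rceil\}$, so that $2\le d\le2m$. Let $\mathbb P_0$ be uniform on the unit sphere $\mathcal Z\subset\mathbb R^d$, and put
$$\mu=\sup_{D_\phi(\mathbb Q\|\mathbb P_0)\le\epsilon}\mathbb E_{\mathbb Q}z_1\le1.$$
By rotation invariance, $\mathcal R_{\mathbb P_0}(\langle z,\theta\rangle)=-\mu\|\theta\|$.

Write $z=G/\|G\|$ with $G$ standard Gaussian in $\mathbb R^d$. By data processing, reweighting by an admissible $L(G_1)$ produces a feasible law of $z$. The function $a(t)=\mathbb E[z_1\mid G_1=t]$ is odd. For $t\ge0$, Jensen's inequality gives
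$$a(t)\ge\frac t{\sqrt{t^2+d}}\ge\frac1{\sqrt2}\min\{t/\sqrt d,1\}.$$
By Lemma A.1, $\mu\ge\Gamma(a)\ge g(d)/\sqrt2\ge g(m)/2$.

**Step 3: A hidden direction.** Put
$$b=\frac\mu{8(\mu+\sigma)},\qquad x=\tfrac12N^{-4/d},\qquad\Theta=B(0,b).$$
Let $S_0=B(0,(1-x)b)$. For a unit vector $w$, let $S_w$ be the convex hull of $S_0\cup\{bw\}$. For $w$ a unit vector or $w=0$, define
$$f^w_\theta(z)=\tfrac14+\tfrac14\langle z,\theta\rangle+\tfrac14\operatorname{dist}(\theta,S_w)+\tfrac\sigma2\|\theta\|^2.$$
These losses satisfy Assumption 2.1. Use the cost $M\|z-z'\|$, with $M$ chosen below. Since $f^w_\theta$ is $1$-Lipschitz in $z$,
$$0\le J(\theta)-\mathcal R_{\mathbb P_0}(f^w_\theta)\le\rho/M.\tag{5}$$

The surrogate depends on $w$ only through the additive distance term. For the distance, let the oracle use the subgradient $0$ on $S_w$ and the gradient outside $S_w$. For the remaining terms, use a selection that does not depend on $w$.

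Say that $\theta$ *detects* $w$ if $\langle\theta,w\rangle>(1-x)\|\theta\|$. If $\theta$ does not detect $w$, then its projections onto $S_w$ and $S_0$ coincide. This is clear for $\theta\in S_0$. Otherwise, with $u=\theta/\|\theta\|$, the set $S_w$ lies in the halfspace $\{\langle u,\cdot\rangle\le(1-x)b\}$, so both projections equal $(1-x)bu$. A pass at such a point therefore gives the same answer for $f^w$ and $f^0$.

**Step 4: Good outputs detect $w$.** The function $F(s)=-\mu s+2\sigma s^2$ has derivative in $[-\mu,-\mu/2]$ on $[0,b]$. If $\theta$ does not detect $w$, then
$$4\mathcal R_{\mathbb P_0}(f^w_\theta)-1=F(\|\theta\|)+\big(\|\theta\|-(1-x)b\big)_+\ge F((1-x)b).$$
At $\theta=bw$ the left side equals $F(b)$. The two cleaned risks thus differ by at least $\mu xb/8=x\,\omega_\sigma(\mu)/64$. Choose $M$ so that $\rho/M$ is less than half of this gap. By (5), every non-detecting point has excess objective greater than $x\,\omega_\sigma(\mu)/128$.

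**Step 5: Detection is unlikely.** A spherical cap of angle $\vartheta\le\pi/2$ has measure
$$\frac{\int_0^\vartheta\sin^{d-2}t\,dt}{2\int_0^{\pi/2}\sin^{d-2}t\,dt}\le\tfrac12\sin^{d-1}\vartheta,$$
as the substitution $\sin t=y\sin\vartheta$ shows. Hence a fixed point detects a uniformly random $w$ with probability at most
$$\tfrac12(2x)^{(d-1)/2}\le\tfrac12(2x)^{d/4}=\frac1{2N}.$$

Fix the algorithm's random seed and run it on $f^0$. With probability at least $1-(N+1)/(2N)\ge3/8$ over $w$, neither its queries nor its output detect $w$. In that case it behaves identically on $f^w$. Averaging over seeds, we find a $w$ for which the algorithm fails to reach accuracy $x\,\omega_\sigma(\mu)/128$ with probability at least $3/8>1/3$.

Finally, $x\ge\frac12e^{-4}N^{-4/p}$ and $\omega_\sigma(\mu)\ge\omega_\sigma(g(m))/4$. $\square$

## D. Proof of Corollary 3.3

Apply Lemma A.2 to the indicator of a $\mathbb P_0$-null set and let $d\to\infty$. Since $\gamma<\infty$, every feasible $\mathbb Q$ is supported on the support of $\mathbb P_0$.

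For such $\mathbb Q$, the worst-case expectation over the transport ball is $\mathbb E_{\mathbb Q}f_\theta+\rho\|\theta\|$. The upper bound is Lipschitz continuity. For the lower bound, move mass $t$ from one atom a distance $\rho/t$ along $\pm\theta$, in a direction where $\ell$ grows with asymptotic slope $1$, and let $t\to0$. Thus
$$J(\theta)=\mathcal R_{\mathbb P_0}(f_\theta)+\rho\|\theta\|.$$

For each $b\in\{j/\lceil1/\delta\rceil:1\le j\le\lceil1/\delta\rceil\}$, define on $\Theta\cap B(0,b)$ and the support of $\mathbb P_0$
$$\psi^b_\theta=\tfrac13\Big(f_\theta+\tfrac\rho2\big(\|\theta\|^2/b+b\big)\Big).$$
This family takes values in $[0,1]$, is $1$-Lipschitz, and is $(\rho/3)$-strongly convex. Moreover,
$$3\mathcal R_{\mathbb P_0}(\psi^b_\theta)-J(\theta)=\frac{\rho\,(b-\|\theta\|)^2}{2b}\ge0.$$
For a minimizer $w$ of $J$ and the smallest grid value $b\ge\|w\|$, this difference is at most $\delta/2$.

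For each $b$, perform the runs of Algorithm 1 on $\psi^b$, without the loop over $\lambda$. Use $k=1$, $\beta=1/3$, $\sigma=\rho/3$ and
$$\alpha=c_1\sqrt{\delta(\delta+\rho)},\qquad d=\max\{1,\lceil\gamma^2/\alpha^2\rceil\},$$
where $c_1\le1/3$. Then $g(d)\le\alpha$ and $\omega_{\rho/3}(\alpha)\le c_1\delta$. By Lemmas B.2 and B.3 and inequality (2), with probability at least $2/3$ some visited point satisfies $J\le V_\phi+\delta/2+Cc_1\delta$. Take $c_1$ small and return the visited point with the least $J$. The number of visited points is at most $C\delta^{-1}e^{4d}\alpha^{-5}$, which gives the stated bound. $\square$

## E. Proof of Theorem 4.1

**Part (i).** Here $R=2$ and $g(d)\le\sqrt{2\epsilon/d}\le\alpha$. Put $a=\sqrt{1+2\epsilon}$ and $b=a/(a-1)$. The $\chi^2$ dual (Duchi & Namkoong, 2021, Lemma 1, applied to $-Y$) states that
$$\mathcal R_{\mathbb P}(Y)=\sup_{\mu\in\mathbb R}\big\{\mu-a\|(\mu-Y)_+\|_{L^2(\mathbb P)}\big\}.\tag{6}$$
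If $0\le Y\le1$, the expression vanishes at $\mu=0$ and is negative outside $[0,b]$. We may therefore restrict $\mu$ to $[0,b]$.

Fix $Y$ and $\mu$, and put $U=(\mu-Y)_+^2\in[0,b^2]$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ the sample mean $\bar U$ satisfies
$$|\bar U-\mathbb EU|\le\sqrt{2b^2\,\mathbb EU\,t/n}+b^2t/n.$$
This implies $|\sqrt{\bar U}-\sqrt{\mathbb EU}|\le3b\sqrt{t/n}$.

Condition on the sample indices and step sizes drawn by the algorithm, which are independent of the data. Each entry of $\mathcal L$ is then a function of at most $T$ specified observations. Replacing those observations by fresh copies gives an i.i.d. sample independent of that entry. The replacement changes the empirical norm in (6) by at most $b\sqrt{T/n}$.

Let $(w,\lambda)$ be the deterministic pair in (4). Take a union bound over this pair, the entries of $\mathcal L$, and $n+1$ equally spaced values of $\mu$ in $[0,b]$, with
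$$t=\log\frac{2(|\mathcal L|+1)(n+1)}\beta\le C\big(\sqrt n+\log(1/\beta)\big).$$
The norms in (6) are $1$-Lipschitz in $\mu$. So with probability at least $1-\beta$, at all these pairs,
$$|H_{\hat{\mathbb P}_n}-H_{\mathbb P_0}|\le e_n:=ab\big(3\sqrt{t/n}+\sqrt{T/n}+2/n\big).$$
Apply (3) with $\mathbb P=\hat{\mathbb P}_n$, conditionally on the data, and use (4). With probability at least $1-2\beta$,
$$V_\phi\le J(\hat\theta)\le\hat V+e_n\le V_\phi+14\alpha+2e_n.$$
Since $T\le C\sqrt n$, part (i) follows.

**Part (ii).** We use the mean–variance formula of Huang et al. (2026, Theorem 3.3) in the following form:
$$\mathcal R_{\mathbb P_0}(Y)\ge\mathbb EY-\sqrt{2\epsilon\operatorname{Var}Y}.\tag{7}$$
This follows from Cauchy–Schwarz. Equality holds if the weight $1-\sqrt{2\epsilon/\operatorname{Var}Y}\,(Y-\mathbb EY)$ is nonnegative almost surely, since it is then a feasible density.

*Construction.* Let $d=\max\{100,\lceil4\sqrt n\rceil\}$. Choose a maximal set $W\subset\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. Maximality and Hoeffding's inequality give $|W|\ge e^{d/8}$.

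Let $\Theta=\frac12\operatorname{conv}W$ and write $u=2\theta$. Let $\mathcal Z$ consist of the signed coordinate vectors $\pm e_i$ and the subsets $S\subseteq W$. Put $f_\theta=(1+Y_u)/2$, where
$$Y_u(\pm e_i)=\pm u_i,\qquad Y_u(S)=-1+\max_{w\in S}\big(\langle w,u\rangle-\tfrac12\big)_+,$$
and the empty maximum is $0$. Assumption 2.1 holds. With the cost $M\mathbf 1\{z\ne z'\}$, we have $0\le J(\theta)-\mathcal R_{\mathbb P_0}(f_\theta)\le\rho/M$.

For $w^*\in W$, define $\mathbb P_0$ as follows. With probability $1-1/d$, draw a uniform signed coordinate vector. With probability $1/d$, draw a uniform subset of $W\setminus\{w^*\}$.

*The gap.* At $u=w^*$ we have $\mathbb EY_u=-1/d$ and $\operatorname{Var}Y_u=2/d-2/d^2\ge1.98/d$. Also $Y_u-\mathbb EY_u\le1.1/\sqrt d$ almost surely. Equality therefore holds in (7), and
$$\mathcal R_{\mathbb P_0}(Y_{w^*})\le-1/d-\sqrt{2\epsilon\cdot1.98/d}.$$

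Now suppose $\langle u,w^*\rangle\le0.9$. We have
$$d\,\mathbb EY_u^2\le\|u\|^2+\mathbb E_SY_u(S)^2,$$
and each term on the right is at most $1$. If $\|u\|^2\le0.9$, their sum is at most $1.9$. Otherwise, since $u\in\operatorname{conv}W$, some $w\in W$ satisfies $\langle w,u\rangle\ge\|u\|^2>0.9$. This $w$ differs from $w^*$, so it belongs to $S$ with probability $1/2$. Then $\mathbb E_SY_u(S)^2\le(1+0.6^2)/2$, and the sum is again at most $1.9$. Since $\mathbb EY_u\ge-1/d$, inequality (7) gives
$$\mathcal R_{\mathbb P_0}(Y_u)\ge-1/d-\sqrt{2\epsilon\cdot1.9/d}.$$
We have $(\sqrt{1.98}-\sqrt{1.9})/\sqrt2>0.02$ and $d\le100\sqrt n$. For large $M$, every such $u$ therefore has excess objective at least $0.02\sqrt{\epsilon/d}\ge\sqrt\epsilon\,n^{-1/4}/500$.

*Identification.* Distinct $w,w'\in W$ satisfy $\|w+w'\|\le\sqrt3<1.8$. So each $u$ has inner product above $0.9$ with at most one element of $W$, and an estimator with smaller excess identifies $w^*$.

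Consider the reference law in which $S$ is uniform over all subsets of $W$. For every $w^*$, the likelihood ratio of the sample against this law is at most $2^K$, where $K$ counts the set-valued observations. Averaged over $w^*$, the probability of correct identification is thus at most
$$\frac{\mathbb E2^K}{|W|}=\frac{(1+1/d)^n}{|W|}\le e^{n/d-d/8}\le e^{-d/16}<0.01.$$
This proves part (ii). $\square$
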